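\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[]{Randomly Pivoted Partial Cholesky:\\ sharp rates in Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the partial Cholesky algorithm for positive semi-definite $A\in\mathbb{R}^{n\times n}$ when the pivot $i$ is drawn with probability proportional to $A_{ii}^{\beta}$. Steinerberger proved that one step with $\beta=2$ shrinks the squared Frobenius norm by a factor $1-1/n$ in expectation, and asked about other Schatten norms. We show that this contraction holds for the $p$-th power of the Schatten $p$-norm if and only if $1/p+1/\beta\geq 1$, and we find the exact order of the rate in all other cases. We then determine, up to constants, the worst-case error after $k\gtrsim r\log\log r$ steps relative to the best rank $r$ approximation, for all $p\geq 1$ and $\beta>0$. The exponent $\beta=1$ is the only optimal one. In the Frobenius norm it needs about $\sqrt{nr}$ pivots, whereas $\beta=2$ needs a constant fraction of all columns.
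\end{abstract}

\maketitle

\section{Introduction}

\subsection{Randomly pivoted Cholesky.}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric and positive semi-definite (psd) with rows $A_1,\dots,A_n$ and eigenvalues $\lambda_1\geq\dots\geq\lambda_n$. The task is to approximate $A$ by a matrix of low rank while reading few of its entries. A Cholesky step with pivot $i$, where $A_{ii}>0$, replaces $A$ by
$$B=A-\frac{A_i^TA_i}{A_{ii}}.$$
One has $0\preceq B\preceq A$, and the $i$-th row of $B$ vanishes. Repeating the step gives residuals $A=A^{(0)}\succeq A^{(1)}\succeq\cdots$, and $A-A^{(k)}$ is an approximation of rank at most $k$. A residual that has reached $0$ stays there.

The diagonal of the residual is cheap to maintain. Chen-Epperly-Tropp-Webber \cite{chen} therefore consider the \emph{Gibbs rule} with exponent $\beta\geq0$, in which each pivot is drawn from the current residual according to
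$$\mathbb{P}(\text{pivot}=i)=\frac{A_{ii}^{\beta}}{Z(A)},\qquad Z(A)=\sum_{j}A_{jj}^{\beta}.$$
Indices with a vanishing diagonal entry are always left out. Uniform pivoting is $\beta=0$, the standard randomly pivoted Cholesky algorithm is $\beta=1$, and greedy pivoting is the limit $\beta\to\infty$. We want to know how $\beta$ affects the error in the Schatten norms $\|A\|_p=(\sum_j\lambda_j^p)^{1/p}$.

\subsection{The cases $\beta=1$ and $\beta=2$.}
For $\beta=1$ one has $\E B=A-A^2/\tr A$, see \cite{chen}, and hence $\E\|B\|_1\leq(1-1/n)\|A\|_1$. The main theorem of Steinerberger \cite{stein} states that, for $\beta=2$,
\begin{equation}\label{eq:stein}
\E\|B\|_F^2\leq\|A\|_F^2-\frac{\sum_i\|A_i\|_{\ell^2}^4}{\sum_iA_{ii}^2}\leq\Big(1-\frac1n\Big)\|A\|_F^2.
\end{equation}
This leaves two questions. The first is posed in \cite[\S2.3]{stein}: does $\beta\geq p$ suffice for rapid decay of $\|\cdot\|_p^p$? We take rapid decay to mean the factor $1-1/n$, as in the two known cases. The second concerns many steps. An estimate like \eqref{eq:stein} does not compare the output with the best approximation of a given rank, so it does not tell us which $\beta$ to use for a given norm. We address both questions.

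\section{Results}

\subsection{Schatten norms.}
The relevant feature of the pair $p=\beta=2$ turns out to be that the two exponents are H\"older conjugate.

\begin{theorem}\label{thm:one}
Let $0<p<\infty$ and $0\leq\beta<\infty$. If $A\in\mathbb{R}^{n\times n}$ is psd and $B$ is the residual after one step of the Gibbs rule, then
$$\E\|B\|_p^p\leq\Big(1-\frac{1}{n^{\gamma}}\Big)\|A\|_p^p,\qquad\text{where}\quad\gamma=\max\Big\{1,\frac{p\beta}{p+\beta}\Big\}.$$
If $\gamma=1$, the identity matrix gives equality. If $\gamma>1$, then for every $n\geq2$ there is a psd $A\neq0$ with $\E\|B\|_p^p\geq(1-2\lfloor n/2\rfloor^{-\gamma})\|A\|_p^p$. In particular, the factor $1-1/n$ is valid for all $n$ and all $A$ if and only if
$$\frac1p+\frac1\beta\geq1.$$
\end{theorem}

Here $1/0=\infty$. For $p\geq1$ and $\gamma=1$ the proof gives
\begin{equation}\label{eq:chain}
\E\|B\|_p^p\leq\|A\|_p^p-\frac{\sum_i\big((A^p)_{ii}\big)^{1+\beta/p}}{\sum_iA_{ii}^{\beta}}\leq\Big(1-\frac1n\Big)\|A\|_p^p,
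\end{equation}
which is exactly \eqref{eq:stein} when $p=\beta=2$.

This settles the first question. The choice $\beta=p$ works precisely when $p\leq2$. For $p>2$ every $\beta\geq p$ fails, even if $1/n$ is replaced by $c/n$. The condition $\beta\geq p$ is not necessary either: each $\beta\leq1$ works for all $p$ at once. Iterating gives a bound that is again an equality for the identity matrix.

\begin{corollary}\label{cor:iter}
If $1/p+1/\beta\geq1$, then $\E\|A^{(k)}\|_p^p\leq(1-k/n)\|A\|_p^p$ for $0\leq k\leq n$.
\end{corollary}

\subsection{Many steps.}
We now compare the residual with $A-[A]_r$, where $[A]_r$ is the best approximation of rank $r\geq1$. Thus $\|A-[A]_r\|_p^p=\sum_{j>r}\lambda_j^p$. Write $x_+=\max\{x,0\}$ and
$$\alpha=p\Big(1-\frac1\beta\Big)_+,\qquad R_{p,\beta}(n,r,k)=\frac{n^{\alpha}\,r^{(1-\alpha)_+}}{k}\Big(\frac nk\Big)^{(p/\beta-1)_+}.$$
The threshold of Theorem \ref{thm:one} reappears here, since $\alpha\leq1$ is equivalent to $1/p+1/\beta\geq1$.

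\begin{theorem}\label{thm:many}
Let $1\leq p<\infty$ and $0<\beta<\infty$. There are $c,C>0$, depending only on $p$ and $\beta$, such that the Gibbs rule has the following properties.
\begin{enumerate}
\item If $Cr\log\log(16r)\leq k\leq n$, then every psd $A\in\mathbb{R}^{n\times n}$ satisfies
$$\E\|A^{(k)}\|_p^p\leq\big(1+C\,R_{p,\beta}(n,r,k)\big)\,\|A-[A]_r\|_p^p.$$
\item If $r\leq k\leq n/4$, then some psd $A\in\mathbb{R}^{n\times n}$ satisfies
$$\E\|A^{(k)}\|_p^p\geq\Big(\frac12+c\,R_{p,\beta}(n,r,k)\Big)\|A-[A]_r\|_p^p>0.$$
\end{enumerate}
\end{theorem}

The upper bound does not depend on the size of the $r$ leading eigenvalues. In the setting of \eqref{eq:stein}, $p=\beta=2$, it reads
$$\E\|A^{(k)}\|_F^2\leq\Big(1+C\,\frac nk\Big)\|A-[A]_r\|_F^2,$$
and the order $n/k$ is best possible even for $r=1$. Table 1 lists all exponents for the Frobenius norm. We have not optimized the constants, and we make no claim about the upper bound when $k<Cr\log\log(16r)$.

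\begin{table}[h!]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Exponent & $R_{2,\beta}(n,r,k)$ & $\kappa_\beta(n,r)$\\ \hline
$0<\beta\leq1$ & $r\,n^{2/\beta-1}/k^{2/\beta}$ & $r^{\beta/2}n^{1-\beta/2}$\\ \hline
$\beta=1$ & $nr/k^2$ & $\sqrt{nr}$\\ \hline
$1\leq\beta\leq2$ & $n\,r^{2/\beta-1}/k^{2/\beta}$ & $n^{\beta/2}r^{1-\beta/2}$\\ \hline
$\beta\geq2$ & $n^{2-2/\beta}/k$ & $n$\\ \hline
\end{tabular}
\vspace{6pt}
\caption{Frobenius norm: excess error and number of pivots.}
\end{table}

\begin{corollary}\label{cor:frob}
Let $\beta>0$ and $1\leq r\leq n$. Let $k_\beta$ be the smallest $k$ such that $\E\|A^{(k)}\|_F^2\leq2\|A-[A]_r\|_F^2$ for all psd $A\in\mathbb{R}^{n\times n}$. With $\kappa_\beta$ as in Table 1 and constants depending only on $\beta$,
$$c\,\kappa_\beta\leq k_\beta\leq C\big(\kappa_\beta+r\log\log(16r)\big).$$
\end{corollary}

\subsection{Some examples.}
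Two matrices with the same nonzero eigenvalues explain Table 1. Let $I_m$ be the $m\times m$ identity, let $J_m$ be the $m\times m$ matrix of ones, and think of $m$ as large and $0<\beta\leq 2$.\\

\textit{1. A flat eigenvector.} Take $A=I_m\oplus10\,m^{-1/2}J_m$. Then $\|A\|_F^2=101m$, while the best rank one approximation has squared error $m$. Any pivot in the second block removes that block entirely. Its diagonal entries are small, however, and the chance of drawing one is of order $m^{-\beta/2}$. Large exponents do badly here.\\

\textit{2. A localized eigenvector.} Take $A=I_m\oplus(10\,m^{1/2})$, where the second block is $1\times1$. Now there is a single useful pivot, and its probability is of order $m^{\beta/2-1}$. Small exponents do badly here. The two probabilities balance at $\beta=1$.\\

The lower bounds in both theorems come from variants of these matrices. Most of them are singular, but this is inessential: $\beta>0$ and their rank exceeds the number of steps, so the expected error for $A+\eta I_n$ tends to that for $A$ as $\eta\to0$.

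\subsection{Pivot selection.}
One might conclude from \eqref{eq:stein} that the exponent should be adapted to the norm. In the worst case this is not so. For $\beta=1$ we have $R_{p,1}=rn^{p-1}/k^p$, and no rule can improve on this, even with access to the whole matrix.

\begin{corollary}\label{cor:opt}
Let $1\leq p<\infty$ and $r\leq k\leq n/4$. There is a psd $A\in\mathbb{R}^{n\times n}$ such that every choice of $k$ pivots has
$$\|A^{(k)}\|_p^p\geq c_p\Big(1+\frac{rn^{p-1}}{k^p}\Big)\|A-[A]_r\|_p^p>0.$$
Hence, for $Cr\log\log(16r)\leq k\leq n/4$, the worst-case error ratio of the Gibbs rule with $\beta=1$ is optimal among all pivoting rules, up to a factor depending only on $p$. No other $\beta\in(0,\infty)$ has this property, for any $p$.
\end{corollary}

This is compatible with the experiments in \cite{stein}, where other exponents do better on particular matrices.

\subsection{Related results}
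Most of the literature concerns $\beta=1$. After the trace norm analysis of \cite{chen}, Epperly \cite{epperly} showed that $\mathcal{O}(r/\varepsilon+r\sqrt{\log r})$ steps give a $(1+\varepsilon)$-optimal trace error, and he also proved operator norm bounds. Fang-Mou-Shi-Xu-Zhang \cite{fang} extended the latter to integral operators. Both papers use a one-step inequality for convex trace functions (\cite[Lemma 4.2]{epperly}, \cite[Lemma 3.3]{fang}). It implies the case $\beta=1$, $p\geq1$ of Theorem \ref{thm:one}, and the first part of our Lemma \ref{lem:step} is the same argument. Lemma \ref{lem:det}(a) is the version for general $\beta$ of a determinant identity used in \cite{epperly} and by Divan-Gilles \cite{divan}. The comparison of adaptive sampling with volume sampling behind Lemma \ref{lem:det}(b) goes back to Deshpande-Vempala \cite{dv} and, for other powers of the distance, to Deshpande-Varadarajan \cite{dvar}.

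For $\beta\neq1$, Epperly's thesis \cite[\S4.4]{thesis} contains an example, similar to our first one, on which the Gibbs rule is slower than $\beta=1$. The matrix in Corollary \ref{cor:opt} is due to Wang-Zhang \cite{wang}, who used it for the trace and Frobenius norms. That lower bound only concerns Cholesky (Nystr\"om) approximations. Musco-Woodruff \cite{musco} avoid it by computing an approximation of a different form. To our knowledge, the threshold and the exponent in Theorem \ref{thm:one} and the two-sided estimate in Theorem \ref{thm:many} are new.

\section{Proofs}

\subsection{The effect of one pivot.}
For $A_{ii}>0$, let $\Delta_i=\|A\|_p^p-\|B\|_p^p$, where $B$ is the residual for the pivot $i$. We write $\E\Delta=\sum_iA_{ii}^\beta\Delta_i/Z(A)$. If $u_1,\dots,u_n$ are orthonormal eigenvectors of $A$, then
$$(A^s)_{ii}=\sum_j\lambda_j^s\langle u_j,e_i\rangle^2$$
is the $s$-th moment of a probability measure. In particular,
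\begin{equation}\label{eq:mom}
s\mapsto\big((A^s)_{ii}\big)^{1/s}\quad\text{is nondecreasing on }(0,\infty).
\end{equation}

\begin{lemma}\label{lem:step}
For $p\geq1$ we have $\Delta_i\geq(A^{p+1})_{ii}/A_{ii}$. For all $p>0$ we have $\Delta_i\geq A_{ii}^p$.
\end{lemma}

\begin{proof}
Let $p\geq1$. Consider the unit vector $v=A^{1/2}e_i/\sqrt{A_{ii}}$ and the projection $Q=I-vv^T$. Then $B=A^{1/2}QA^{1/2}$ has the same eigenvalues as $QAQ$. Let $w_1,\dots,w_{n-1}$ be an orthonormal basis of $v^\perp$ consisting of eigenvectors of $QAQ$. By Jensen's inequality,
$$\tr B^p=\sum_j\langle w_j,Aw_j\rangle^p\leq\sum_j\langle w_j,A^pw_j\rangle=\tr A^p-\langle v,A^pv\rangle.$$
Since $\langle v,A^pv\rangle=(A^{p+1})_{ii}/A_{ii}$, this is the first claim. By \eqref{eq:mom} it implies the second claim for $p\geq1$.

Now let $0<p<1$. Put $d=A_{ii}$, let $A'$ be $A$ without row and column $i$, and let $a$ be the $i$-th column without its $i$-th entry. For $x>0$, the Schur complement formula and $x^2/(1+xd)\leq x/d$ give
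$$\det(I+xA)=(1+xd)\det\Big(I+xA'-\frac{x^2aa^T}{1+xd}\Big)\geq(1+xd)\det(I+xB).$$
Take logarithms and integrate against $x^{-1-p}\,dx$. As $\int_0^\infty\log(1+x\lambda)x^{-1-p}\,dx$ is a fixed positive multiple of $\lambda^p$, we obtain $\tr A^p\geq d^p+\tr B^p$.
\end{proof}

\subsection{A moment inequality.}
The next lemma absorbs the sampling weight. For $p=\beta=2$, its proof amounts to \cite[Lemma 2]{stein}.

\begin{lemma}\label{lem:mom}
Let $p\geq1$, $\nu=\max\{1,\beta\}$ and $s=(p+\beta)/\nu$. Then
$$A_{ii}^\beta\Delta_i\geq\big((A^s)_{ii}\big)^{\nu}\qquad\text{and, for }A\neq0,\qquad\E\Delta\geq\frac{\|A\|_s^{p+\beta}}{n^{\nu-1}Z(A)}.$$
\end{lemma}

\begin{proof}
Write $\mu(t)=(A^t)_{ii}$. Lemma \ref{lem:step} gives $A_{ii}^\beta\Delta_i\geq\mu(1)^{\beta-1}\mu(p+1)$. If $\beta\leq1$, then $1\leq s\leq p+1$, and \eqref{eq:mom} yields
$$\mu(1)^{\beta-1}\mu(p+1)\geq\mu(s)^{(\beta-1)/s}\mu(s)^{(p+1)/s}=\mu(s).$$
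If $\beta>1$, then $s=(1-1/\beta)+(p+1)/\beta$, and H\"older's inequality yields $\mu(s)^\beta\leq\mu(1)^{\beta-1}\mu(p+1)$. This proves the first claim.

For the second, note that $(A^s)_{ii}=0$ whenever $A_{ii}=0$. We sum over $i$ and use $\sum_i((A^s)_{ii})^\nu\geq n^{1-\nu}(\tr A^s)^\nu$ together with $s\nu=p+\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}.}
\begin{proof}
Deleting zero rows and columns lowers $n$ and only strengthens the upper bound, so we may assume that all $A_{ii}>0$. We use Chebyshev's sum inequality in the form $\sum_ix_i^{a+b}\geq\frac1n\sum_ix_i^a\sum_ix_i^b$ for $x_i>0$ and $a,b\geq0$.

\emph{Case 1: $p<1$.} Here $\gamma=1$. By Lemma \ref{lem:step}, Chebyshev's inequality and \eqref{eq:mom},
$$\E\Delta\geq\frac{\sum_iA_{ii}^{p+\beta}}{\sum_iA_{ii}^\beta}\geq\frac1n\sum_iA_{ii}^p\geq\frac1n\sum_i(A^p)_{ii}=\frac{\|A\|_p^p}{n}.$$

\emph{Case 2: $p\geq1$ and $\gamma=1$.} Here $s\geq p$. Put $x_i=(A^p)_{ii}$. Lemma \ref{lem:mom} and \eqref{eq:mom} give $A_{ii}^\beta\Delta_i\geq x_i^{s\nu/p}=x_i^{1+\beta/p}$, and \eqref{eq:mom} also gives $A_{ii}\leq x_i^{1/p}$. Therefore
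$$\E\Delta\geq\frac{\sum_ix_i^{1+\beta/p}}{\sum_iA_{ii}^\beta}\geq\frac{\sum_ix_i^{1+\beta/p}}{\sum_ix_i^{\beta/p}}\geq\frac1n\sum_ix_i=\frac{\|A\|_p^p}{n},$$
which is \eqref{eq:chain}.

\emph{Case 3: $\gamma>1$.} Here $p,\beta>1$ and $s<p$, so that $\|A\|_s\geq\|A\|_p$. Define $d>0$ by $Z(A)=nd^\beta$. Lemma \ref{lem:mom} gives the first of the following bounds, and Lemma \ref{lem:step} with the power mean inequality gives the second:
$$\E\Delta\geq\frac{\|A\|_p^{p+\beta}}{n^\beta d^\beta},\qquad\E\Delta\geq\frac{\sum_iA_{ii}^{p+\beta}}{nd^\beta}\geq d^p.$$
Multiplying the $p$-th power of the first by the $\beta$-th power of the second eliminates $d$. We get $(\E\Delta)^{p+\beta}\geq n^{-p\beta}\|A\|_p^{p(p+\beta)}$, as required.

\emph{Sharpness.} For $A=I_n$ every $\Delta_i$ equals $1$. If $\gamma>1$, let $m=\lfloor n/2\rfloor$ and $\varepsilon=m^{-p/(p+\beta)}$, and let $A=I_m\oplus\varepsilon J_m$, padded with zeros to size $n$. Then $\varepsilon^\beta=m^{-\gamma}$ and $(\varepsilon m)^p=m^\gamma$. Hence
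$$\E\Delta=\frac{1+\varepsilon^\beta(\varepsilon m)^p}{1+\varepsilon^\beta}\leq2\qquad\text{while}\qquad\|A\|_p^p\geq m^\gamma.$$
\end{proof}

\subsection{Sums of minors.}
By Lemma \ref{lem:mom}, progress is fast when $Z$ is small. To prove Theorem \ref{thm:many} we first bound the nonincreasing sequence $Z_j=Z(A^{(j)})$ in terms of the small eigenvalues of $A$ alone. From now on $p\geq1$ and $\beta>0$, and $c,C$ denote positive constants that depend only on $p,\beta$ and may change from line to line. Put $\delta=\beta/p$, $\tau=\|A-[A]_r\|_p$ and, for real $m>0$,
$$\sigma(m)=4^{2\beta+1}\tau^\beta\cdot\begin{cases}n^{1-\delta}&\text{if }\delta\leq1,\\(m/e)^{1-\delta}&\text{if }\delta>1.\end{cases}$$
For a psd matrix $M$ with principal submatrices $M_S$ and an integer $m\geq1$, let
$$D_m(M)=m!\sum_{|S|=m}(\det M_S)^\beta.$$
This vanishes exactly when $m$ exceeds the rank of $M$.

\begin{lemma}\label{lem:det}
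Let $m\geq1$ be an integer.
\begin{enumerate}
\item[(a)] $\E[Z_0\cdots Z_{m-1}]=D_m(A)$. In particular, $\E Z_m^m\leq D_m(A)\leq Z(A)^m$.
\item[(b)] Every run of the algorithm satisfies $D_m(A)\leq(m!)^{2\beta+1}Z_0\cdots Z_{m-1}$.
\item[(c)] If $m\geq r$ and $0\preceq M\preceq A$, then $D_{2m}(M)\leq\sigma(m)^mD_m(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The possible sequences of $m$ pivots are the orderings of the $m$-element sets $S$ with $\det A_S>0$. The product of the pivot entries along such a sequence is $\det A_S$, so the sequence has probability $(\det A_S)^\beta/(Z_0\cdots Z_{m-1})$. Summing gives the identity. If $A$ has rank less than $m$, both sides vanish. The inequalities hold because $Z_j$ is nonincreasing.

(b) Continue the run until the residual vanishes. This gives $A=LL^T$ with $A^{(j)}_{ii}=\sum_{h>j}L_{ih}^2$. Let $|S|=m$. By the Cauchy-Binet formula, $\det A_S=\sum_H(\det L_{S,H})^2$, where $H=\{h_1<\dots<h_m\}$ runs over sets of columns. Expand each determinant over the orderings $(i_1,\dots,i_m)$ of $S$, apply Cauchy-Schwarz, and use $h_j\geq j$:
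$$\det A_S\leq m!\sum_{(i_1,\dots,i_m)}\sum_H\prod_{j=1}^mL_{i_jh_j}^2\leq m!\sum_{(i_1,\dots,i_m)}\prod_{j=1}^mA^{(j-1)}_{i_ji_j}.$$
Any $N$ nonnegative numbers satisfy $(\sum y_l)^\beta\leq N^\beta\sum y_l^\beta$. Thus
$$(\det A_S)^\beta\leq(m!)^{2\beta}\sum_{(i_1,\dots,i_m)}\prod_{j=1}^m\big(A^{(j-1)}_{i_ji_j}\big)^\beta.$$
Summing over $S$ and multiplying by $m!$ proves (b).

(c) We may assume $2m\leq n$. Write $M=LL^T$, where the $h$-th column of $L$ is $\lambda_h(M)^{1/2}$ times the $h$-th vector of an orthonormal eigenbasis. The columns with $h>m$ form a factor of $T=M-[M]_m$. Since $\lambda_h(M)\leq\lambda_h(A)$ and $m\geq r$, we have $\|T\|_p\leq\tau$.

Let $|S|=|H|=2m$ and $N=\binom{2m}{m}$. Split $H$ into the set $H'$ of its $m$ smallest elements and the rest $H''$, so that $H''\subset\{m+1,\dots,n\}$. Laplace expansion along $H'$ and Cauchy-Schwarz give
$$(\det L_{S,H})^2\leq N\sum_{U\subset S,\,|U|=m}(\det L_{U,H'})^2(\det L_{S\setminus U,H''})^2.$$
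Summing over $H$ with Cauchy-Binet, we get $\det M_S\leq N\sum_U\det M_U\det T_{S\setminus U}$. Take the power $\beta$ as in (b), sum over $S$, and multiply by $(2m)!=N(m!)^2$. The result is
$$D_{2m}(M)\leq N^{2\beta+1}D_m(M)D_m(T)\leq4^{(2\beta+1)m}D_m(M)D_m(T).$$

It remains to bound $D_m(T)$. If $\delta\leq1$, then (a) applied to $T$, H\"older's inequality and \eqref{eq:mom} give
$$D_m(T)^{1/m}\leq\sum_iT_{ii}^\beta\leq n^{1-\delta}\Big(\sum_iT_{ii}^p\Big)^\delta\leq n^{1-\delta}\tau^\beta.$$
Now let $\delta>1$. The minors $\det T_S$ with $|S|=m$ are the diagonal entries of the $m$-th compound matrix of $T$, which is psd with eigenvalues $\prod_{h\in H}\lambda_h(T)$, $|H|=m$. Applying \eqref{eq:mom} to that matrix,
$$\sum_{|S|=m}(\det T_S)^p\leq\sum_{|H|=m}\prod_{h\in H}\lambda_h(T)^p\leq\frac{\tau^{pm}}{m!}.$$
Since $\delta>1$ and $m!\geq(m/e)^m$, it follows that
$$D_m(T)\leq m!\Big(\frac{\tau^{pm}}{m!}\Big)^\delta\leq\big(\tau^\beta(m/e)^{1-\delta}\big)^m.$$
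\end{proof}

\begin{lemma}\label{lem:warm}
If $t\geq Cr\log\log(16r)$, then $\E Z_t^{1/\delta}\leq C\sigma(t)^{1/\delta}$.
\end{lemma}

\begin{proof}
Let $z_t=(\E Z_t^{1/\delta})^\delta$, which is nonincreasing in $t$, and let $\ell=\max\{r,\lceil1/\delta\rceil\}$.

\emph{A first bound.} Parts (b), (a) and (c) of Lemma \ref{lem:det}, in this order, give
$$\frac{D_\ell(A)}{(\ell!)^{2\beta+1}}\,\E Z_{2\ell}^\ell\leq\E[Z_0\cdots Z_{2\ell-1}]=D_{2\ell}(A)\leq\sigma(\ell)^\ell D_\ell(A).$$
If $D_\ell(A)=0$, then $Z_{2\ell}=0$. Otherwise we cancel $D_\ell(A)$. As $1/\delta\leq\ell$, in both cases
\begin{equation}\label{eq:first}
z_{2\ell}\leq\ell^{2\beta+1}\sigma(\ell).
\end{equation}

\emph{A recursion.} Let $m\geq\ell$ and $t\geq0$ be integers. We apply Lemma \ref{lem:det}(a) to the algorithm started at $A^{(t)}$, and (c) with $M=A^{(t)}$:
$$\E\big[Z_{t+2m}^{2m}\mid A^{(t)}\big]\leq D_{2m}(A^{(t)})\leq\sigma(m)^mD_m(A^{(t)})\leq(\sigma(m)Z_t)^m.$$
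By Jensen's inequality, $\E[Z_{t+2m}^{1/\delta}\mid A^{(t)}]\leq(\sigma(m)Z_t)^{1/(2\delta)}$. Taking expectations and using Cauchy-Schwarz,
\begin{equation}\label{eq:rec}
z_{t+2m}\leq\sqrt{\sigma(m)z_t}.
\end{equation}

\emph{Iteration.} Let $q=\lceil\log_2\log(3\ell)\rceil$, $t_0=2\ell(q+1)$ and $K=e^{2\beta+1}$. Starting from \eqref{eq:first} and applying \eqref{eq:rec} $q$ times with $m=\ell$, we find
$$z_{t_0}\leq\ell^{(2\beta+1)2^{-q}}\sigma(\ell)\leq K\sigma(\ell).$$
From here on we double $m$ each time. Let $t_i=t_0+4\ell(2^i-1)$. Because $\sigma(m)\leq2^\delta\sigma(2m)\leq K\sigma(2m)$, induction with \eqref{eq:rec} and $m=2^{i+1}\ell$ shows that $z_{t_i}\leq K\sigma(2^i\ell)$ for all $i\geq0$. Given $t\geq2t_0$, choose $i$ with $t_i\leq t<t_{i+1}$. Then $2^i\ell\geq t/16$, and since $\sigma$ is nonincreasing,
$$z_t\leq K\sigma(t/16)\leq16^\delta K\sigma(t).$$
Finally, $2t_0\leq Cr\log\log(16r)$.
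\end{proof}

\subsection{Proof of Theorem \ref{thm:many}.}
We abbreviate $\Gamma=n^\alpha r^{(1-\alpha)_+}$.

\begin{proof}[Proof of the upper bound]
The first $t=\lfloor k/2\rfloor$ steps are used to make $Z$ small. The remaining steps reduce the excess error $X_j=\|A^{(j)}\|_p^p-\tau^p$.

Since $\lambda_h(A^{(j)})\leq\lambda_h(A)$ for all $h$, we have $X_j\leq\sum_{h\leq r}\lambda_h(A^{(j)})^p$. With $s$ and $\nu$ as in Lemma \ref{lem:mom}, comparing the $\ell^s$- and $\ell^p$-norms of the $r$ largest eigenvalues gives
$$\|A^{(j)}\|_s\geq r^{-(1/p-1/s)_+}(X_j)_+^{1/p}.$$
Note that $\nu-1=\alpha\delta$ and $(p+\beta)(1/p-1/s)=1+\delta-\nu=(1-\alpha)\delta$.

Condition on the first $t$ steps and suppose that $Z_t>0$. For $j\geq t$ we have $Z_j\leq Z_t$, so Lemma \ref{lem:mom} yields
$$\E\big[X_{j+1}\mid A^{(0)},\dots,A^{(j)}\big]\leq X_j-\frac{(X_j)_+^{1+\delta}}{\Gamma^\delta Z_t}.$$
This also holds if $A^{(j)}=0$, because then $X_{j+1}=X_j\leq0$. Let $x_j$ be the expectation of $X_j$ given the first $t$ steps. By Jensen's inequality,
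$$x_{j+1}\leq x_j-\frac{(x_j)_+^{1+\delta}}{\Gamma^\delta Z_t}.$$
If $x_k>0$, then $x_t\geq\dots\geq x_k>0$, and convexity of $x\mapsto x^{-\delta}$ gives
$$x_{j+1}^{-\delta}\geq x_j^{-\delta}+\delta x_j^{-1-\delta}(x_j-x_{j+1})\geq x_j^{-\delta}+\frac{\delta}{\Gamma^\delta Z_t}\qquad(t\leq j<k).$$
Summing over $j$, we arrive at
$$x_k\leq\Gamma\Big(\frac{Z_t}{\delta(k-t)}\Big)^{1/\delta}.$$
This is trivially true if $x_k\leq0$, and in particular if $Z_t=0$. We now average over the first $t$ steps. By the assumption on $k$, Lemma \ref{lem:warm} applies, and it gives
$$\E Z_t^{1/\delta}\leq C\sigma(t)^{1/\delta}\leq C\tau^pk^{1/\delta-1}\Big(\frac nk\Big)^{(1/\delta-1)_+}.$$
As $k-t\geq k/2$, we conclude that
$$\E X_k\leq C\,\frac{\Gamma}{k}\Big(\frac nk\Big)^{(1/\delta-1)_+}\tau^p=C\,R_{p,\beta}(n,r,k)\,\tau^p.$$
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $A$ be the direct sum of $I_m$, of $g$ copies of $\varepsilon J_b$, and of a zero block, where
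$$m=\begin{cases}\lfloor n/2\rfloor&\text{if }\beta\leq p,\\2k&\text{if }\beta>p,\end{cases}\qquad
g=\begin{cases}r&\text{if }\alpha\leq1,\\1&\text{if }\alpha>1,\end{cases}\qquad
b=\begin{cases}1&\text{if }\beta\leq1,\\\lfloor n/(2g)\rfloor&\text{if }\beta>1,\end{cases}$$
and $\varepsilon^\beta=m/(4kb)$. From $r\leq k\leq n/4$ we get $2k\leq m\leq n/2$, $b\geq1$ and $gb\leq n/2$. The rank of $A$ exceeds $r$, and the $g\leq r$ blocks $\varepsilon J_b$ have rank one. Hence $0<\tau^p\leq m$.

A pivot in $I_m$ deletes one diagonal entry, and a pivot in a block $\varepsilon J_b$ deletes that block. Thus $Z_j\geq m-k\geq m/2$ for $j\leq k$. In each step, a given block is hit with conditional probability at most $2b\varepsilon^\beta/m=1/(2k)$, so it survives $k$ steps with probability at least $1/2$. Its nonzero eigenvalue is $\varepsilon b$. Consequently,
$$\frac{\E\|A^{(k)}\|_p^p}{\tau^p}\geq\frac{m-k}{m}+\frac{g(\varepsilon b)^p}{2m}\geq\frac12+\frac{4^{-p/\beta}}{2}\cdot\frac{g\,b^{p(1-1/\beta)}}{k}\Big(\frac mk\Big)^{p/\beta-1}.$$
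If $\beta\leq1$, then $g\,b^{p(1-1/\beta)}=r=\Gamma$. If $\beta>1$, then $b\geq n/(4g)$, and so $g\,b^{p(1-1/\beta)}\geq4^{-\alpha}n^\alpha g^{1-\alpha}=4^{-\alpha}\Gamma$. For either choice of $m$ we have $(m/k)^{p/\beta-1}\geq c\,(n/k)^{(p/\beta-1)_+}$. This proves the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:iter}.}
\begin{proof}
The matrix $A^{(j)}$ has at most $n-j$ nonzero rows. By Theorem \ref{thm:one}, step $j+1$ therefore contracts $\|\cdot\|_p^p$ in conditional expectation by the factor $1-1/(n-j)$. The product of these factors over $0\leq j<k$ is $1-k/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:frob}.}
\begin{proof}
We have $k_\beta\leq n$ because $A^{(n)}=0$, and matrices of rank $r$ show that $k_\beta\geq r$. From Table 1, $R_{2,\beta}=(\kappa_\beta/k)^{2/\beta}$ for $\beta\leq2$, and $R_{2,\beta}\geq\kappa_\beta/k$ for $\beta\geq2$.

For $\beta\geq2$ the upper bound is just $k_\beta\leq n$. For $\beta<2$, let $k$ be a sufficiently large multiple of $\kappa_\beta+r\log\log(16r)$, rounded up. Either $k>n$, or Theorem \ref{thm:many}(1) applies with $CR_{2,\beta}\leq1$. In both cases $k_\beta\leq k$.

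If $k_\beta>n/4$, the lower bound follows from $\kappa_\beta\leq n$. Otherwise Theorem \ref{thm:many}(2) forces $cR_{2,\beta}(n,r,k_\beta)\leq3/2$, and so $k_\beta\geq c\kappa_\beta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:opt}.}
\begin{proof}
Following \cite{wang}, let $b=\lfloor n/r\rfloor\geq4$ and let $A$ be the direct sum of $r$ copies of $I_b+J_b$ and a zero block. Then $0<\tau^p=r(b-1)\leq n$. A block that has received $j<b$ pivots has residual $I_{b-j}+J_{b-j}/(j+1)$. All eigenvalues of this matrix are at least $1$, and the largest is $(b+1)/(j+1)$.

The first fact gives $\|A^{(k)}\|_p^p\geq rb-k\geq n/2$. Moreover, at least $r/2$ blocks receive at most $2k/r<b$ pivots. Each of them keeps an eigenvalue of size at least $(n/r)/(3k/r)$, so $\|A^{(k)}\|_p^p\geq(r/2)(n/(3k))^p$. Averaging the two bounds gives the stated inequality. Theorem \ref{thm:many}(1) with $\beta=1$ matches it up to a constant.

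For $\beta\neq1$, take $r=1$ and $k=\lceil\log n\rceil$, and let $n\to\infty$. If $\beta<1$ or $\beta>p$, the exponent of $n$ in $R_{p,\beta}$ is larger than $p-1$. If $1<\beta\leq p$, then $R_{p,\beta}=k^{p-p/\beta}R_{p,1}$ and $R_{p,1}\to\infty$. In all cases $R_{p,\beta}/(1+R_{p,1})\to\infty$, and Theorem \ref{thm:many}(2) shows that $\beta$ is not optimal.
\end{proof}

\end{document}
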